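# The exact minimax risk of global estimation of realized spot volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic minimax mean integrated squared error, constant included, for estimating the realized spot variance path of an Itô semimartingale from $n$ equidistant noise-free prices. The variance is bounded and adapted, and it lies in an $L^2$ Sobolev ball of known order $\beta>0$ and known radius (in the Riemann–Liouville sense for fractional $\beta$). The drift is bounded, and the jumps satisfy a uniform activity bound of index $r<(2\beta+2)/(2\beta+1)$. The answer is Pinsker's formula with one factor replaced by the strictly larger value of an extremal problem in a Hardy space. For every integer $\beta$ we reduce this problem to $\beta$ equations for a polynomial. For $\beta=1$, Pinsker's factor $1/(2\pi)$ becomes $2\cos^3\theta/(3\pi)$, where $(\pi-\theta)\tan\theta=1$ and $0<\theta<\pi/2$. The lower bound holds for all estimators, already for continuous prices. It is approached by reweighting the coefficients of the threshold Gabor estimator of Dare and Fengler, with a smooth window and a boundary correction.

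---

A global estimator of spot volatility recovers the whole path $t\mapsto\sigma_t^2$ from discretely observed prices. This path is a random process, and it may react to the very returns from which it is estimated. We ask how small the mean integrated squared error (MISE) can be made when such reactions are allowed.

Global estimators go back to Genon-Catalot et al. (1992) and Malliavin & Mancino (2002). Dare & Fengler (2017) combine Gabor frames with the threshold of Mancini (2009). They obtain $L^2$ consistency in probability for adapted volatility and Lévy jumps, and they leave open both the convergence of the MISE under jumps and the optimal tuning. Hoffmann et al. (2012) develop a minimax theory for random volatility under microstructure noise. They find rates up to logarithms, and their lower bound places a prior on deterministic paths. The exact MISE constant for a deterministic signal in white noise is due to Pinsker (1980). Reiß (2011) links noisy prices with deterministic volatility to that model, and Brutsche & Riepl (2026) obtain sharp constants for testing constancy of volatility. We know of no exact MISE constant in the literature for adapted volatility.

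Two earlier lines of work allow the signal and the noise to be dependent. Foster & Nelson (1996) optimize rolling variance estimators when this dependence is given. Robust Wiener filtering treats it as uncertain and sets up a game between a filter and a class of spectra (Moustakides & Kassam, 1983; Poor, 1986). We borrow that formulation. Adaptedness adds the constraint that the cross-spectrum lie in a Hardy space, which couples all frequencies.

Let $R_n$ be the minimax MISE over the class of Section 1, with smoothness $\beta$, squared radius $Q$, variance bound $\bar c$ and jump index $r<(2\beta+2)/(2\beta+1)$. Our main result is

$$
\lim_{n\to\infty} n^{\frac{2\beta}{2\beta+1}}R_n=\big((2\beta+1)Q\big)^{\frac1{2\beta+1}}\big(2\bar c^{\,2}B_\beta\big)^{\frac{2\beta}{2\beta+1}},\tag{$*$}
$$

where

$$
B_\beta=\frac{2\beta+1}{4\pi\beta}\,\max_k\int_{\mathbb R}\Big\{\big(1-|(\mathrm i\omega)^\beta+k(\omega)|\big)_+^2-|k(\omega)|^2\Big\}\,d\omega
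$$

and $k$ ranges over the Fourier transforms of real functions in $L^2(0,\infty)$. The function $k$ describes the response of volatility to past surprises in squared returns. Taking $k=0$ gives Pinsker's constant, and this choice is never the maximizer.

Section 1 describes the prices, and Section 2 studies the extremal problem and the associated game. Section 3 proves the lower bound in $(*)$. Section 4 proves the upper bound and gives the estimator in Gabor form. Section 5 evaluates $B_\beta$ for integer $\beta$, and Section 6 concludes.

## 1 Prices

On a filtered probability space, consider the Itô semimartingale

$$
X_t=\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+xI_{\{|x|>1\}}*\mu_t+xI_{\{|x|\le1\}}*(\mu-\nu)_t,\tag{1.1}
$$

whose jump measure $\mu$ has compensator $\nu(dt,dx)=F_t(dx)\,dt$. Lévy jumps correspond to a constant $F$. Write $c=\sigma^2$ and

$$
I^\beta h(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}h_s\,ds .
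$$

**1.1 Definition** *Fix $\beta,Q,\bar c,A>0$ and $r\in[0,2)$. The class $\mathcal S$ consists of all processes (1.1), on arbitrary filtered spaces, such that almost surely on $[0,1]$:*

1. *$|b_t|\le A$ and $\int(|x|^r\wedge1)F_t(dx)\le A$;*
2. *$c$ is adapted and càdlàg, and $c_t\le\bar c$;*
3. *$c=p_0+I^\beta h$ almost everywhere, where $p_0$ is a random polynomial of degree less than $\beta$, and $h$ is progressively measurable with $\int_0^1h_t^2\,dt\le Q$.*

For integer $\beta$, the last condition is the usual one, $\int_0^1(c^{(\beta)})^2\le Q$.

We observe $X$ at $t_i=i\Delta$, $0\le i\le n$, where $\Delta=1/n$, and we put $\Delta_iX=X_{t_{i+1}}-X_{t_i}$. An estimator $\hat c(t)$ is any measurable function of $t$ and the observations. The minimax risk is

$$
R_n=\inf_{\hat c}\ \sup_{X\in\mathcal S}\ E\int_0^1(\hat c(t)-c_t)^2\,dt .\tag{1.2}
$$

Throughout, $C$ denotes constants that depend neither on $n$ nor on $X\in\mathcal S$.

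## 2 Causal filters

Put $\hat f(\omega)=\int e^{-\mathrm i\omega t}f(t)\,dt$, $m(d\omega)=d\omega/2\pi$ and $\phi(\omega)=(\mathrm i\omega)^\beta$, with the principal branch. Transforms of real functions are Hermitian, that is, $\hat f(-\omega)=\overline{\hat f(\omega)}$. Let $\mathcal H\subset L^2(m)$ be the real Hilbert space of transforms of real $L^2$ functions that vanish on $(-\infty,0)$.

By the Paley–Wiener theorem, $\mathcal H$ consists of the Hermitian boundary values, at $s=\mathrm i\omega$, of the Hardy space $H^2$ on $\operatorname{Re}s>0$. We use three standard facts (Garnett, 2007, Chapter II).

- **(H1)** A nonzero function in $H^1$ or $H^2$ is nonzero almost everywhere on the boundary.
- **(H2)** Such a function factors, uniquely up to a unimodular constant, into an inner and an outer function. The outer factor is determined by the boundary modulus.
- **(H3)** If the quotient of a bounded analytic function by a bounded outer function has boundary values in $L^2$, then it belongs to $H^2$.

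### 2.1 The extremal problem

For $k\in\mathcal H$ write

$$
\zeta=\phi+k,\qquad \chi=\frac{\bar\zeta}{1\wedge|\zeta|},\qquad \Psi(k)=\int\big\{(1-|\zeta|)_+^2-|k|^2\big\}\,dm .
$$

Here $\zeta\ne0$ almost everywhere, by (H1) applied to $\zeta/(1+s)^{\beta+1}$. Set

$$
B_\beta=\frac{2\beta+1}{2\beta}\sup_{\mathcal H}\Psi,\qquad q=\frac{B_\beta}{2\beta+1}.
$$

For an even integrable function $\lambda\ge0$, define

$$
\mathsf B(k,\lambda)=\int\frac{\lambda}{\lambda+|\zeta|^2}\,dm,\qquad \mathsf E(k,\lambda)=\int(|k|^2+\lambda)\,dm .
$$

In Section 3, $\mathsf B$ will bound the estimation error from below, and $\mathsf E$ will measure the energy $\int h^2$.

**2.1 Lemma**

1. *$\Psi$ has a unique maximizer $k_*$. An element $k\in\mathcal H$ equals $k_*$ if and only if $\chi-\bar\phi\in\mathcal H$.*
2. *$\dfrac{\beta}{\pi(\beta+1)}<B_\beta\le\dfrac1\pi$.*
3. *If $\mathsf E(k,\lambda)\le q$, then $\mathsf B(k,\lambda)\le B_\beta$. Both are equalities for $k_*$ and $\lambda_*=|\zeta_*|(1-|\zeta_*|)_+$. In particular,*

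$$
B_\beta=\int(1-|\zeta_*|)_+\,dm .\tag{2.3}
$$

*Proof.* (1) The integrand of $\Psi$ is $-G(|\zeta|)$ plus an affine function of $\zeta$, where $G(y)=2y-1$ for $y\le1$ and $G(y)=y^2$ for $y\ge1$. Since $G$ is convex and increasing, $\Psi$ is concave.

If $|\phi|\ge3$ and $|\zeta|<1$, then $|k|>2$. Hence $m(|\zeta|<1)\le C+\|k\|^2/4$ and $\Psi(k)\le C-\frac34\|k\|^2$. The map $k\mapsto(1-|\phi+k|)_+$ is Lipschitz in $L^2$, so $\Psi$ is continuous. It is therefore weakly upper semicontinuous and attains its maximum.

The function $G(|\zeta|)$ is strictly convex near every point with $|\zeta|>1$. Two maximizers thus agree almost everywhere on the set where one of them has $|\zeta|>1$. This set has positive measure, so they coincide by (H1).

By dominated convergence, the derivative of $\Psi$ at $k$ in the direction $k'\in\mathcal H$ is $-2\int(\chi-\bar\phi)k'\,dm$. Conjugation corresponds to time reversal, so this vanishes for all $k'$ exactly when $\chi-\bar\phi\in\mathcal H$.

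(2) At $k=0$ the function $\chi-\bar\phi$ is nonzero and supported in $[-1,1]$, so it is not in $\mathcal H$. Thus

$$
B_\beta>\frac{2\beta+1}{2\beta}\Psi(0)=\frac\beta{\pi(\beta+1)} .
$$

Since $|k|\ge\big||\zeta|-|\phi|\big|$, the integrand of $\Psi$ is at most $(1-|\phi|^2)_+$. Integration gives $B_\beta\le1/\pi$.

(3) For $y>0$, the maximum of $\lambda/(\lambda+y^2)-\lambda$ over $\lambda\ge0$ is $(1-y)_+^2$, attained at $\lambda=y(1-y)_+$. Hence

$$
\mathsf B(k,\lambda)-\mathsf E(k,\lambda)\le\Psi(k_*)=2\beta q,
$$

with equality at $(k_*,\lambda_*)$. Replacing $(k,\lambda)$ by $\big(x^\beta k(\cdot/x),\,x^{2\beta}\lambda(\cdot/x)\big)$ multiplies $\mathsf B$ by $x$ and $\mathsf E$ by $x^{2\beta+1}$. Optimality at $x=1$ gives $\mathsf B=(2\beta+1)\mathsf E$ at $(k_*,\lambda_*)$. All the claims follow. □

The following noise level, bandwidth and error scale are used from now on:

$$
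\varepsilon^2=\frac{2\bar c^{\,2}}n,\qquad \ell=\Big(\frac{q\,\varepsilon^2}Q\Big)^{\frac1{2\beta+1}},\qquad\rho^2=\frac{\varepsilon^2}\ell .\tag{2.4}
$$

The ratio $\gamma=\rho/\ell^\beta=(Q/q)^{1/2}$ does not depend on $n$, and $(*)$ says that $R_n/\rho^2\to B_\beta$.

### 2.2 Kernels

A *kernel of order $j$* is a real $K\in C_c^\infty(\mathbb R)$ with $\int K=1$ and $\int t^iK(t)\,dt=0$ for $0<i<j$. Let $N=\lfloor\beta\rfloor+1$ and $K_\ell=\ell^{-1}K(\cdot/\ell)$. For $K$ of order $N$, put

$$
w=\hat K,\qquad v=(1-w)/\phi .
$$

The function $v$ is continuous and vanishes at zero and at infinity.

**2.2 Lemma** *Extend $h\in L^2[0,1]$ by zero, and let $c=p_0+I^\beta h$ on $\mathbb R$, with $\deg p_0<\beta$. If $K$ has order $N$, then for every $\ell>0$ the function $c-K_\ell*c$ has Fourier transform $\ell^\beta v(\ell\omega)\hat h(\omega)$.*

*Proof.* See Appendix A. □

Let $\mathcal A$ be the set of pairs $(k,P)$, where $k\in\mathcal H$ and $P$ is an even measure with $P\ge|k|^2m$ and $P(\mathbb R)\le q$. With $\Lambda=P-|k|^2m$, define

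$$
\begin{aligned}
\mathcal R(K;k,P)&=\int|w|^2dm-2\int\bar wvk\,dm+\int|v|^2dP\\
&=\int|1-v\zeta|^2dm+\int|v|^2d\Lambda .
\end{aligned}\tag{2.5}
$$

**2.3 Lemma** *For every $\iota>0$ there is a kernel $K$ of order $2N$ such that $\mathcal R(K;k,P)\le B_\beta+\iota$ for all $(k,P)\in\mathcal A$.*

*Proof.* Give $\mathcal H$ its weak topology, and give the measures the weak\* topology of $C_0(\mathbb R)^*$. The set $\mathcal A$ is convex and bounded. It is closed, because $k\mapsto\int f|k|^2dm$ is weakly lower semicontinuous for $0\le f\in C_0$. Hence it is compact.

By the first line of (2.5), $\mathcal R$ is affine and continuous on $\mathcal A$. By the second, it is convex on the convex set of kernels of order $2N$. Under these conditions the minimax theorem of Fan (1953) gives $\inf_K\max_{\mathcal A}\mathcal R=\max_{\mathcal A}\inf_K\mathcal R$. It therefore suffices to show that $\inf_K\mathcal R\le B_\beta$ for each fixed $(k,P)$.

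Let $\lambda$ be the density, with respect to $m$, of the absolutely continuous part of $\Lambda$. Choose a symmetric null set that contains $0$ and carries the singular part. Put $v_0=0$ on this set and $v_0=\bar\zeta/(|\zeta|^2+\lambda)$ elsewhere. At $v=v_0$, the second line of (2.5) equals $\mathsf B(k,\lambda)$, which is at most $B_\beta$ by Lemma 2.1.

It remains to approximate $v_0$. Take a real even $w_1\in C_c^\infty$ equal to one near zero, and put $v_1=(1-w_1)/\phi$. The second line of (2.5) is finite at both $v_0$ and $v_1$, so

$$
v_0-v_1\in L^2(|\zeta|^2m+\Lambda).
$$

This difference vanishes at zero. It is thus a limit, in that space, of Hermitian functions $f\in C_c^\infty(\mathbb R\setminus\{0\})$, and the values of (2.5) at $v_1+f$ tend to $\mathsf B(k,\lambda)$.

The choice $v=v_1+f$ corresponds to $w=w_1-\phi f$. This is the transform of a real Schwartz function with integral one and all higher moments zero. Cutting it off smoothly and correcting finitely many moments approximates it, in the Schwartz topology, by kernels of order $2N$. Along this approximation $w$ converges in $L^2$ and $v$ converges uniformly, so (2.5) converges. □

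## 3 Lower bound: continuous prices

The least favourable volatility has two components. One is a hidden Gaussian process, as in the classical proof of Pinsker's bound. The other responds linearly to past surprises in squared returns, as in the GARCH model of Bollerslev (1986). We use the integration by parts behind the van Trees inequality (Gill & Levit, 1995), in a direction chosen to offset this feedback.

**3.1 Proposition** *For every $\beta>0$, $\liminf_nR_n/\rho^2\ge B_\beta$. This remains true when $\mathcal S$ is restricted to continuous martingales with continuous, strictly positive volatility.*

*Proof.* Fix $c_0\in(0,\bar c)$ and $0<\delta<\frac12\min(c_0,\bar c-c_0)$. In this proof, $\varepsilon,\ell,\rho$ are defined by (2.4) with $c_0$ in place of $\bar c$.

Take a real $\kappa\in C_c^\infty(0,\infty)$ and put $k=\hat\kappa$. Take an even, continuous, integrable $\lambda$ such that

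$$
\inf_\omega(1+\omega^2)\lambda(\omega)>0,\qquad \mathsf E(k,\lambda)<q .
$$

Such pairs approximate $(k_*,\lambda_*)$ in $L^2\times L^1$ and almost everywhere. By Fatou's lemma, $\mathsf B(k,\lambda)$ can be made arbitrarily close to $B_\beta$.

We construct, for each $n$, one process in $\mathcal S$ such that every sequence of estimators satisfies

$$
\liminf_n\rho^{-2}E(\hat c(t)-c_t)^2\ge(1-2\delta/c_0)^2\,\mathsf B(k,\lambda),\qquad0<t<1.\tag{3.6}
$$

The proposition then follows from Fatou's lemma in $t$, on letting $\delta\downarrow0$, $\mathsf B(k,\lambda)\to B_\beta$ and $c_0\uparrow\bar c$.

*Step 1: the price.* Let $U$ be a measurable, centred, stationary Gaussian process with covariance $\int e^{\mathrm i\omega t}\lambda\,dm$. It is $\mathcal F_0$-measurable and independent of $W$. Given $U$ and numbers $y_0,\dots,y_{n-1}$, consider the recursion

$$
\begin{gathered}
h_t=\gamma\,U(t/\ell)+\ell^{-\beta}\sum_j\kappa_\ell(t-t_{j+1})\,\eta_j,\qquad f=c_0+I^\beta h,\\
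\eta_j=y_j^2-\Delta\bar f_j,\qquad \bar f_j=\Delta^{-1}\int_{t_j}^{t_{j+1}}f_s\,ds .
\end{gathered}\tag{3.7}
$$

It has a unique solution, since $h$ on $[0,t_{j+1}]$ involves only $U$ and $y_0,\dots,y_{j-1}$.

Fix $p>\max(4,1/\beta)$, with conjugate exponent $p'$. The functions

$$
u\mapsto I_{\{u<s\wedge t\}}(t-u)^{\beta-1},\qquad(s,t)\in[0,1]^2,\tag{3.8}
$$

depend continuously on $(s,t)$ in $L^{p'}[0,1]$, and so they form a compact set. Since $h\in L^p[0,1]$ almost surely, the quantity

$$
D_s(h)=\sup_{t\le1}\big|I^\beta(hI_{[0,s]})(t)\big|
$$

is continuous in $s$. Let $\tau$ be the first $s$ at which $D_s(h)=\delta$ or $\int_0^sh^2=Q$, with $\tau=1$ if there is none. Interval by interval, define

$$
c=c_0+I^\beta(hI_{[0,\tau]}),\qquad X=\int\sqrt c\,dW,\qquad y_j=\Delta_jX .
$$

Then $c$ is continuous, $|c-c_0|\le\delta$, and $X\in\mathcal S$. The path of $c$ on $[0,t_{j+1}]$ is $\mathcal F_{t_j}$-measurable. Consequently the variables $\xi_j=\Delta_jX\big/(\int_{t_j}^{t_{j+1}}c)^{1/2}$ are independent standard normal, and they are independent of $U$.

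*Step 2: a model without stopping.* Let $\Theta:\mathbb R\to[c_0-2\delta,c_0+2\delta]$ be smooth, with $0\le\Theta'\le1$, and equal to the identity on $[c_0-\delta,c_0+\delta]$. Run (3.7) again, now with

$$
y_j=Y_j:=\big(\Delta\,\Theta(\bar f_j)\big)^{1/2}\xi_j .
$$

For the rest of the proof, $h,f,\eta$ refer to this second model. We claim that

$$
P\big(f=c\text{ and }Y_j=\Delta_jX\text{ for all }j\big)\to1.\tag{3.9}
$$

Define $\tilde h$ by the first formula in (3.7), with $\eta_j$ replaced by the martingale differences $\tilde\eta_j=\Delta\Theta(\bar f_j)(\xi_j^2-1)$. We have

$$
\ell^{-2\beta}\Delta^2\sum_j\kappa_\ell(t-t_{j+1})^2\le C,
$$

so Burkholder's inequality gives $\sup_tE|\tilde h_t|^p\le C$. For $s\ne t$ we have $E\tilde h_s\tilde h_t\to0$, by the compact support of $\kappa$ and the Riemann–Lebesgue lemma. Thus $\int_0^1g\tilde h\to0$ in probability for every bounded $g$. Approximating the compact set (3.8) in $L^{p'}$ by finitely many bounded functions yields

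$$
\sup_sD_s(\tilde h)\to0\quad\text{in probability.}
$$

When this supremum is less than $\delta$, induction on $j$ gives $\Theta(\bar f_j)=\bar f_j$ and $\eta_j=\tilde\eta_j$, so that $h=\tilde h$. By bounded convergence, $E\max_j|\Theta(\bar f_j)-c_0|^2\to0$. It follows that $E\int_0^1(\tilde h-h^0)^2\to0$, where $h^0$ is formed with $\Delta c_0(\xi_j^2-1)$ in place of $\tilde\eta_j$.

The fourth moments of $h_t^0$ are bounded, and $E(h^0_t)^2\to\gamma^2\mathsf E(k,\lambda)$ for $t>0$. For $s\ne t$, the moving averages in $h^0_s$ and $h^0_t$ are eventually independent, and they are independent of $U$. Hence $\operatorname{cov}((h^0_s)^2,(h^0_t)^2)\to0$. We conclude that

$$
\int_0^1\tilde h^2\to\gamma^2\mathsf E(k,\lambda)<Q\quad\text{in probability.}
$$

On the event $\{\sup_sD_s(\tilde h)<\delta,\ \int_0^1\tilde h^2<Q\}$, a second induction shows that the first model is never stopped and coincides with the second. This proves (3.9).

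*Step 3: a shift that offsets the feedback.* Fix $t\in(0,1)$ and a real $\psi\in C_c^\infty(\mathbb R)$ with $\psi(0)>0$. Put $d(s)=\rho\,\psi((s-t)/\ell)$, which is supported in $(0,1)$ for large $n$. Let $\psi^{(\beta)}$ be the causal fractional derivative of $\psi$. It has transform $\phi\hat\psi$, it vanishes to the left of the support of $\psi$, and its fractional integral of order $\beta$ is $\psi$.

With $u_j=(t_j-t)/\ell$, define $e$ by

$$
e(t/\ell+u)=\psi^{(\beta)}(u)+\sum_j\kappa(u-u_{j+1})\int_{u_j}^{u_{j+1}}\psi .
$$

Substitution in (3.7) shows that, **for fixed $y$, replacing $U$ by $U+xe$ replaces $f$ by $f+xd$.** Indeed, $\eta_j$ then decreases by $x\int_{t_j}^{t_{j+1}}d$, and the sum in $e$ cancels the effect of this change on $h$.

Pointwise, $|\hat e|\to|\zeta\hat\psi|$, and $|\hat e|\le|\phi\hat\psi|+|k|\,\|\psi\|_1$. By dominated convergence,

$$
J_n:=\int\frac{|\hat e|^2}\lambda\,dm\longrightarrow\int\frac{|\zeta\hat\psi|^2}\lambda\,dm .
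$$

The number $J_n$ is the squared Cameron–Martin norm of $e$. We may therefore write $U=U'+xe$, where $x\sim N(0,1/J_n)$ is independent of $U'$.

*Step 4: integration by parts.* Given $U'$, the joint density of $(x,Y)$ is the density of $x$ times the product of the $N(0,\Delta\Theta(\bar f_j))$ densities at $y_j$. Its logarithmic derivative in $x$ is

$$
\Sigma=-J_nx+\sum_j\frac{\Theta'(\bar f_j)\,\bar d_j}{2\Theta(\bar f_j)}\,(\xi_j^2-1),
$$

where $\bar d_j$ is the mean of $d$ on $[t_j,t_{j+1}]$. The terms are orthogonal, and $\sum_j\bar d_j^{\,2}\le n\int d^2=2c_0^2\|\psi\|_2^2$. Thus

$$
\limsup_nE\Sigma^2\le J:=(1-2\delta/c_0)^{-2}\int|\hat\psi|^2\Big(1+\frac{|\zeta|^2}\lambda\Big)dm .
$$

Apply the estimator to the increments $Y$, and put $T=(f_t-\hat c(t))/\rho$. By Step 3, $\partial_xT=\psi(0)$ for fixed $(U',Y)$. Let $T_M$ be $T$ clipped to $[-M,M]$. Integration by parts in $x$ has no boundary term, and it gives

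$$
\psi(0)\big(1-ET_M^2/M^2\big)\le\psi(0)P(|T|<M)=-E(T_M\Sigma)\le(ET_M^2)^{1/2}(E\Sigma^2)^{1/2}.
$$

Let $z$ be the left side of (3.6), which we may assume finite. By (3.9), $\liminf_nET_M^2\le z$. Hence $\psi(0)(1-z/M^2)\le(zJ)^{1/2}$, and letting $M\to\infty$ gives $z\ge\psi(0)^2/J$.

The weight $1+|\zeta|^2/\lambda$ has polynomial growth. So the functions $\hat\psi$ approximate its reciprocal in the corresponding weighted $L^2$ space. Along such an approximation, both $\psi(0)=\int\hat\psi\,dm$ and the integral in $J$ tend to $\mathsf B(k,\lambda)$. This proves (3.6). □

## 4 Upper bound: discontinuous prices

Assume $r<(2\beta+2)/(2\beta+1)$. The class $\mathcal S$ grows with $r$, so we may take $r\ge1$. Choose $\varpi$ with

$$
\max\Big\{\frac1{4-r},\ \frac\beta{(2\beta+1)(2-r)}\Big\}<\varpi<\frac12,\tag{4.10}
$$

and put $u=n^{-\varpi}$ and $Z_i=(\Delta_iX)^2I_{\{|\Delta_iX|\le u\}}$. Write $E_i$ for expectation given $\mathcal F_{t_i}$.

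**4.1 Lemma** *For $X\in\mathcal S$ we have $Z_i=\int_{t_i}^{t_{i+1}}c_s\,ds+\eta_i+\varrho_i$, where $\eta_i$ and $\varrho_i$ are $\mathcal F_{t_{i+1}}$-measurable and*

$$
E_i\eta_i=0,\qquad E_i\eta_i^2\le2\bar c^{\,2}\Delta^2,\qquad|E_i\varrho_i|\le C\Delta u^{2-r},\qquad E_i\varrho_i^2\le C\Delta u^{4-r}.
$$

*Proof.* See Appendix A. □

### 4.1 Kernel form

For a kernel $K$, define

$$
\hat c_{K,\ell}(t)=\sum_{i=0}^{n-1}K_\ell(t-t_i)Z_i .
$$

Fix kernels $K^-$ and $K^+$ of order $N$, supported in $(-1,0)$ and $(0,1)$ respectively. For $0<\delta<1/2$, put

$$
\hat c(t)=\begin{cases}\hat c_{K^-,\sqrt\delta\ell}(t),&0\le t<\delta,\\ \hat c_{K,\ell}(t),&\delta\le t\le1-\delta,\\ \hat c_{K^+,\sqrt\delta\ell}(t),&1-\delta<t\le1.\end{cases}\tag{4.11}
$$

**4.1 Proposition** *Let $r<(2\beta+2)/(2\beta+1)$, and let $K$ be the kernel of Lemma 2.3. Then the estimator (4.11) satisfies*

$$
\limsup_n\rho^{-2}\sup_{X\in\mathcal S}E\int_0^1(\hat c(t)-c_t)^2dt\le B_\beta+\iota+C(\delta^{1/2}+\delta^\beta),
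$$

*with $C$ independent of $\iota$ and $\delta$. Together with Proposition 3.1, this proves $(*)$.*

*Proof.* Extend $h$ and $c$ to $\mathbb R$ as in Lemma 2.2. Let $K'$ be any kernel of order $N$, and let $\ell'$ be a fixed multiple of $\ell$. For every $t$ with $t-\ell'\operatorname{supp}K'\subset[0,1]$, Lemma 4.1 gives

$$
\hat c_{K',\ell'}(t)-c_t=\sum_iK'_{\ell'}(t-t_i)\eta_i-(c-K'_{\ell'}*c)(t)+\mathrm{rem}(t).\tag{4.12}
$$

The remainder consists of a discretization error, which is at most $C\Delta/\ell$, and the sum $\sum_iK'_{\ell'}(t-t_i)\varrho_i$. Splitting $\varrho_i$ into its conditional mean and a martingale difference, and using (4.10), we obtain

$$
E\,\mathrm{rem}(t)^2\le C\big((\Delta/\ell)^2+u^{4-2r}+u^{4-r}/\ell\big)=o(\rho^2)
$$

uniformly in $t$ and $X$. Therefore, for any set $T\subset[0,1]$ of such times,

$$
E\int_T(\hat c_{K',\ell'}-c)^2\le C_{K'}\big(|T|\,\varepsilon^2/\ell'+Q\,\ell'^{\,2\beta}\big)+o(\rho^2).\tag{4.13}
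$$

The two boundary strips thus contribute at most $C\rho^2(\delta^{1/2}+\delta^\beta)+o(\rho^2)$.

For the interior, we bound the first two terms of (4.12) in $L^2(\mathbb R)$. With $M(\omega)=\sum_ie^{-\mathrm i\omega t_i}\eta_i$, their Fourier transform is

$$
w(\ell\omega)M(\omega)-\ell^\beta v(\ell\omega)\hat h(\omega).\tag{4.14}
$$

Define

$$
k(\omega)=\frac{\ell^\beta}{\varepsilon^2}E\Big[\hat h(\omega/\ell)\overline{M(\omega/\ell)}\Big],\qquad P(d\omega)=\frac{\ell^{2\beta}}{\varepsilon^2}E|\hat h(\omega/\ell)|^2\,m(d\omega).
$$

We check that $(k,P)\in\mathcal A$. Orthogonality of the $\eta_i$ gives $E|M|^2\le\varepsilon^2$, so $P\ge|k|^2m$ by the Cauchy–Schwarz inequality. By Plancherel's theorem, $P(\mathbb R)\le\ell^{2\beta+1}Q/\varepsilon^2=q$. Finally, $E[\hat h\bar M]$ is the transform of

$$
s\mapsto\sum_iE(\eta_ih_{t_i+s}).
$$

This function vanishes for almost all $s<0$, because $h$ is adapted and $E_i\eta_i=0$. Hence $k\in\mathcal H$.

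Now expand the square of (4.14), use $E|M|^2\le\varepsilon^2$, and change variables. The expected squared norm is at most

$$
\rho^2\,\mathcal R(K;k,P)\le\rho^2(B_\beta+\iota).\qquad\square
$$

**4.1 Remark** Suppose $h$ is required to be $\mathcal F_0$-measurable, as it is for deterministic volatility. Then $k=0$ in the last proof, and we take $\kappa=0$ in Section 3. With $\mathcal H$ replaced by $\{0\}$, the same arguments give $(*)$ with Pinsker's factor $\beta/(\pi(\beta+1))$ in place of $B_\beta$. The whole difference between the two constants is therefore due to feedback.

**4.2 Remark** The range of $r$ cannot be enlarged, except possibly by its endpoint. Jacod & Reiß (2014, Theorem 3.1) consider Lévy processes with $|b|+c+\int(|x|^r\wedge1)F(dx)$ bounded by a given constant. For $r>1$, they show that the uniform error in estimating $c$ is at least of order $(n\log n)^{-(2-r)/2}$. For a small enough bound, these processes belong to $\mathcal S$. Integrating a path estimator over $[0,1]$ shows that $R_n$ is at least of order $(n\log n)^{-(2-r)}$. Thus $(*)$ fails for $r>(2\beta+2)/(2\beta+1)$.

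### 4.2 Gabor form

Let $g\in C_c^\infty$ be positive on an open interval of length $l_g$ and zero elsewhere. Take frame parameters $0<\mathsf a<1/l_g$ and $0<\mathsf b<l_g$. As in Dare & Fengler (2017), put

$$
\tilde g=\frac{\mathsf a\,g}{\sum_lg(\cdot-l\mathsf b)^2},\qquad g_{j,l}(t)=e^{2\pi\mathrm ij\mathsf at}g(t-l\mathsf b),\qquad\hat a_{j,l}=\sum_i\overline{\tilde g_{j,l}(t_i)}\,Z_i .
$$

Their estimator gives each coefficient the weight zero or one. We use complex weights instead:

$$
V_n(t)=\sum_{j,l\in\mathbb Z}w(2\pi j\mathsf a\ell)\,\hat a_{j,l}\,g_{j,l}(t).
$$

**4.2 Proposition** *Proposition 4.1 remains true when $\hat c_{K,\ell}$ is replaced by $V_n$ in (4.11).*

*Proof.* Put $H(t,s)=\mathsf a^{-1}\sum_lg(t-l\mathsf b)\tilde g(s-l\mathsf b)$. This function is smooth, equals one on the diagonal, and vanishes for $|t-s|\ge l_g$. Since $l_g<1/\mathsf a$, Poisson summation gives, for large $n$,

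$$
V_n(t)=\sum_iH(t,t_i)K_\ell(t-t_i)Z_i .
$$

Expand $H(t,s)=1+\sum_{0<j<N}H_j(t)(t-s)^j+O(|t-s|^N)$. The constant term gives $\hat c_{K,\ell}$.

The $j$-th term gives $\ell^jH_j(t)(\hat c_{K^j,\ell}-\hat c_{K,\ell})(t)$, where $K^j(x)=(1+x^j)K(x)$. This kernel has order $N$, because $K$ has order $2N$. By (4.13), the term has root mean integrated square $O(\ell\rho)$ on $[\delta,1-\delta]$.

Since $EZ_i^2\le C\Delta^2$, the Taylor remainder contributes $O(\ell^N)=o(\rho)$ in the same norm. □

## 5 Evaluation of the constant

For integer smoothness, the extremal problem reduces to finitely many equations.

**5.1 Proposition** *Let $\beta$ be a positive integer. For a real monic polynomial $\Pi$ of degree $\beta$, with roots $z_1,\dots,z_\beta$, put $L(\omega)=\big(-\log|\Pi(\mathrm i\omega)|\big)_+$. Exactly one such polynomial satisfies*

$$
\sum_{j=1}^\beta z_j^{\,l}+\frac l\pi\int_{\mathbb R}(\mathrm i\omega)^{l-1}L(\omega)\,d\omega=0,\qquad l=1,\dots,\beta .\tag{5.15}
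$$

*For this polynomial,*

$$
B_\beta=\frac1{2\pi}\int_{\mathbb R}\big(1-|\Pi(\mathrm i\omega)|^2\big)_+\,d\omega .\tag{5.16}
$$

*Proof.* For any real monic $\Pi$ of degree $\beta$, the function $L$ is even, integrable and compactly supported. Define

$$
O_\Pi(s)=\exp\Big(-\frac1\pi\int\frac{L(\omega)}{s-\mathrm i\omega}\,d\omega\Big),\qquad\zeta_\Pi=\Pi\,O_\Pi .
$$

On $\operatorname{Re}s>0$, the function $O_\Pi$ is bounded and outer, with boundary modulus $1\wedge|\Pi|$. The same formula defines an analytic function near infinity, where $O_\Pi(-s)=1/O_\Pi(s)$. Expanding $\log(\zeta_\Pi/s^\beta)$ in powers of $1/s$ shows that (5.15) is equivalent to

$$
\zeta_\Pi(s)=s^\beta+O(1/|s|),\qquad|s|\to\infty .\tag{5.17}
$$

*Every solution gives the maximizer.* Suppose that (5.17) holds. Then $k=\zeta_\Pi-s^\beta$ is bounded by $C/(1+|s|)$ on the half-plane, so $k\in\mathcal H$. On the imaginary axis,

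$$
\max(|\zeta_\Pi|,|\zeta_\Pi|^2)=|\Pi|^2,\qquad\text{and so}\qquad\chi=\frac{|\Pi|^2}{\zeta_\Pi}=\frac{\Pi(-s)}{O_\Pi(s)} .
$$

This function has boundary modulus $1\vee|\Pi|$, and near infinity it equals $\zeta_\Pi(-s)$. Hence $\chi-(-s)^\beta$ has boundary values in $L^2$. Write it as a quotient with denominator $O_\Pi/(1+s)^\beta$. By (H3), it belongs to $\mathcal H$.

Lemma 2.1 now gives $\zeta_\Pi=\zeta_*$, and (2.3) becomes (5.16). Moreover, $\zeta_*$ determines $|\Pi|$ on the axis, hence $O_\Pi$, and hence $\Pi$. This proves uniqueness.

*A solution exists.* Put $j_*=\chi_*-\bar\phi\in\mathcal H$ and $p=\zeta_*\chi_*=\max(|\zeta_*|,|\zeta_*|^2)$. Then

$$
p-\omega^{2\beta}=\phi j_*+\bar\phi k_*+j_*k_* .
$$

Since $\phi$ and $\bar\phi$ are polynomials, the right side is the transform of a distribution supported in $[0,\infty)$. The left side is even, so this distribution is supported at zero. Thus $p$ is a polynomial. On $|\omega|>1$, the quotient $(p-\omega^{2\beta})/\omega^\beta$ lies in $L^1+L^2$, so $p-\omega^{2\beta}$ has degree less than $\beta$.

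Extend $\zeta_*=s^\beta+k_*$ and $\chi_*=(-s)^\beta+j_*$ to the half-plane. After division by $(1+s)^{\beta+1}$, both belong to $H^2$. By (H1), $\zeta_*(s)\chi_*(s)=p(-\mathrm is)$ there. By (H2), the inner factor of $\zeta_*$ is therefore a finite Blaschke product whose zeros are roots of $p(-\mathrm is)$.

The polynomial $p$ is even, monic and nonnegative. Let $\Pi$ be the monic polynomial with the following roots:

- the zeros of $\zeta_*$ in the open right half-plane;
- the reflections, in the imaginary axis, of the zeros of $\chi_*$ in that half-plane;
- the roots of $p(-\mathrm is)$ on the imaginary axis, with half their multiplicities.

Then $\Pi$ is real, has degree $\beta$, and satisfies $|\Pi(\mathrm i\omega)|^2=p(\omega)$. The functions $\zeta_*$ and $\zeta_\Pi$ have the same inner factor and the same boundary modulus $\min(p,\sqrt p)$. Both are asymptotic to $s^\beta$ as $s\to+\infty$, so they are equal by (H2). Finally, $k_*\in L^2$ forces the Laurent expansion of $\zeta_\Pi$ to satisfy (5.17). □

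For $\beta=1$, equation (5.15) forces $\Pi(s)=s+\sin\theta$ with $0<\theta<\pi/2$. Here $\int L=2\cos\theta-(\pi-2\theta)\sin\theta$, and we obtain

$$
(\pi-\theta)\tan\theta=1,\qquad B_1=\frac{2\cos^3\theta}{3\pi},\qquad\theta\approx0.3432 .
$$

For $\beta=2$, the second equation reads $z_1^2+z_2^2=0$. Thus $\Pi(s)=s^2+\sqrt2\,xs+x^2$ and $|\Pi(\mathrm i\omega)|^2=\omega^4+x^4$. The first equation forces $0<x<1$, and we obtain

$$
\sqrt2\,\pi x=-\int_0^{(1-x^4)^{1/4}}\log(\omega^4+x^4)\,d\omega,\qquad B_2=\frac{4(1-x^4)^{5/4}}{5\pi},\qquad x\approx0.4517 .
$$

**Table 1:** Constants with and without feedback (rounded).

| $\beta$ | Pinsker's value $\beta/(\beta+1)$ | $\pi B_\beta$ | Limiting ratio of minimax risks |
|---|---|---|---|
| 1 | 0.5000 | 0.5567 | 1.074 |
| 2 | 0.6667 | 0.7586 | 1.109 |

When $\Pi$ has no root in the right half-plane, the first equation in (5.15) says that $\int\log|\zeta_*/\phi|\,d\omega=0$. This is the sensitivity integral of Bode (1945): feedback that damps the noise in the data at some frequencies must amplify it at others.

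## 6 Conclusion

Over the class $\mathcal S$, with $r<(2\beta+2)/(2\beta+1)$, formula $(*)$ gives the limit to which global volatility estimators can be improved in worst-case MISE. Jumps in this range cost nothing, even in the constant. Dependence of volatility on past returns has a cost, which $B_\beta$ measures exactly. Reweighted threshold Gabor coefficients, with a boundary correction, come arbitrarily close to the bound.

Our estimator uses $\beta$, $Q$, $\bar c$ and an upper bound on $r$. We have not determined whether the constant can be attained without this knowledge, nor whether $(*)$ holds at the endpoint $r=(2\beta+2)/(2\beta+1)$.

## Appendices

## A Proofs

*Proof of Lemma 2.2.* For $x>0$, the function $e^{-xt}I^\beta h(t)$ has transform $(x+\mathrm i\omega)^{-\beta}\hat h$. Multiply this by $(\mathrm i\omega)^N$ and let $x\downarrow0$. Since $N>\beta$ and $p_0^{(N)}=0$, we obtain the identity of tempered distributions

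$$
(\mathrm i\omega)^N\,\mathscr Fc=(\mathrm i\omega)^{N-\beta}\hat h,
$$

where $\mathscr Fc$ is the Fourier transform of $c$. The function $(1-w(\ell\omega))/(\mathrm i\omega)^N$ is smooth with bounded derivatives. Multiplying both sides by it proves the claim. □

*Proof of Lemma 4.1.* These are standard threshold estimates; compare Jacod & Reiß (2014, Section 4.2). Put $S_t=\int_{t_i}^t\sigma\,dW$ and $S=S_{t_{i+1}}$. Define

$$
\eta_i=S^2-\int_{t_i}^{t_{i+1}}c_t\,dt=2\int_{t_i}^{t_{i+1}}S_t\sigma_t\,dW_t,\qquad\varrho_i=Z_i-S^2 .
$$

Then $E_i\eta_i=0$ and $E_i\eta_i^2\le4\bar c\int_0^\Delta\bar c\,s\,ds=2\bar c^{\,2}\Delta^2$.

Let $G$ be the event that a jump of size greater than $u$ occurs in the interval. Its conditional probability is at most $A\Delta u^{-r}$. Off $G$, we have $\Delta_iX=S+T$ with $T=V+D$. Here $V$ is the compensated sum of the jumps of size at most $u$. The term $D$ collects the drift and the compensator of the jumps with size in $(u,1]$, so $|D|\le2A\Delta u^{1-r}$.

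Since $\Delta\le u^2\le u^r$, the usual moment inequalities for compensated jumps give

$$
E_iT^2\le C\Delta u^{2-r},\qquad E_iT^4\le C\Delta u^{4-r}.
$$

Off $G$, if $|S|\le u/2$ and $|T|\le u/2$, then $\varrho_i-2ST=T^2$. In all cases, $|\varrho_i-2ST|\le u^2+2S^2+T^2$. Hence

$$
|\varrho_i-2ST|\le C\big(T^2+u^2I_G+S^2I_{\{|S|>u/2\}}\big).\tag{A.18}
$$

Because $c\le\bar c$ and $\varpi<1/2$, the conditional moments of the last term decay faster than any power of $n$.

Continuous and purely discontinuous martingales are orthogonal, so $E_i(SV)=0$. Also,

$$
E_i|SD|\le C\Delta^{3/2}u^{1-r}\le C\Delta u^{2-r}.
$$

With (A.18), this bounds $|E_i\varrho_i|$. The bound on $E_i\varrho_i^2$ follows from (A.18) and

$$
S^2T^2\le u^2T^2+T^4+S^4I_{\{|S|>u/2\}}.\qquad\square
$$
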